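# Shared mmWave Beam Prediction over Smooth Channels: Minimax Rates and the Gain from a Second Vehicle

Claude

*Autonomous unpublished manuscript*

## Abstract

A millimeter-wave (mmWave) base station chooses one set of beams for a group of vehicles and then hears from each of them. The classical contextual bandit regret for Lipschitz rewards and a one-dimensional context is $T^{2/3}$. However, vehicles served in the same slot see the same channel realization. We determine what this is worth. We assume that each realized channel is $\alpha$-Hölder in the context, that blockage is stationary in mean, and that groups of a fixed size $N$ arrive i.i.d. with a density bounded above and below. For every smoothness, group size, dimension and level of report error, we find the minimax regret up to logarithmic factors.

With a one-dimensional context and exact reports, a second vehicle lowers the Lipschitz rate from $T^{2/3}$ to $T^{3/5}$. In the same setting, for $3/4\le\alpha\le N-1$, the group attains the single-vehicle rate for smoothness $2\alpha$. The gain disappears if the vehicles differ in two or more coordinates, or if report errors have constant size. Our algorithm, BPC, also keeps the cumulative violation of a per-vehicle blockage constraint within the same rate. It handles arbitrary throughput when the traffic density is known, and stationary throughput when the density is unknown and of product form.

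## 1. Introduction

Directional mmWave links give vehicles gigabit rates, but only along beams that are aligned and unblocked. Li et al. [1] cast the prediction of such beams at a handover as a contextual combinatorial bandit. In each slot a group of vehicles arrives, $m$ of $M$ beams are selected for the whole group, and every vehicle reports on the selected beams. The goal is to maximize throughput while each vehicle keeps a minimum blockage-free guarantee. Their algorithm, BPG, cuts the context space into cells and averages the reports within each cell.

This problem differs from the usual contextual bandit in three ways. First, the reports of one slot come from one channel realization. If that realization is smooth, the difference between two neighbours' reports fluctuates far less than either report. Second, the learner cannot place the vehicles, so close neighbours appear only by chance. Third, one action serves everybody. A beam may suit scattered vehicles and be plainly wrong for two neighbours, so the most informative measurements have a price.

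A basic question follows. *How fast can a base station learn when a group shares both its beams and its channel?*

We answer it for smooth channel realizations, stationary blockage and i.i.d. groups of fixed size, under the assumptions of Sec. 3. Our contributions are as follows.

First, we identify the minimax regret exponent, given in (2) and (3). For a one-dimensional context, exact reports and $N\ge2$, it has five phases in $\alpha$ (Table 2). It is smaller than the classical exponent exactly when $1/2<\alpha<2N-2$. The gain survives further coordinates that are common to the group. For example, with Lipschitz channels, an individual direction and a common speed, the rate is $T^{5/7}$ instead of $T^{3/4}$.

Second, we design BPC (Beam Prediction with Clusters), which attains this rate for both regret and violation in the two settings named in the abstract. Violations do not cancel across slots or vehicles, and strict feasibility is not needed. BPC learns the coarse shape of the channel from ordinary play. It learns the fine shape by deliberately probing close clusters of vehicles, using a determinant that cancels their common fluctuation.

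Third, we prove a matching regret lower bound for all parameter values. It holds even with known uniform traffic, stationary channels and no blockage. On the hard instances, an algorithm can beat the classical exponent only by sometimes selecting a beam that it knows to be worse.

Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 presents and analyzes BPC. Sec. 5 proves the lower bound, and Sec. 6 concludes.

## 2. Related Work

**Beam selection problems.** Asadi et al. [2] learn beams from vehicle contexts with a uniform partition. Li et al. [1] add blockage constraints, non-stationary throughput and a one-slot delay. With $d_X$ context coordinates, they state regret exponent $5/6-\alpha/(6d_X)$ and violation exponent $5/6$. For $\alpha=1$ and $d_X=1,2$, these regret exponents are $2/3$ and $3/4$. Neither paper uses differences between simultaneous reports. Our benchmark and traffic assumption differ from those of [1], as Sec. 3 explains.

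**Multi-armed bandit (MAB) optimization.** Without a margin condition, the classical exponent for $\alpha$-Hölder rewards is $(\alpha+d_X)/(2\alpha+d_X)$. See [3][4] for $\alpha\le1$ and [5] for higher smoothness. Cancelling a common fluctuation by taking differences is the idea behind multi-point feedback [6], which has also been applied to Lipschitz bandits [7]. There the learner chooses nearby *actions*, whereas our nearby points are *contexts* drawn by nature. In cross-learning [8], an action reveals its reward at every context. Here it reveals only $N$ values. Cai and Yuan [9] estimate the mean of random curves from a few points per curve, with constant measurement noise and no cost for observations. That optimal learning can require known-bad actions was shown for instance-dependent linear bandit regret in [10].

We borrow several tools: piecewise polynomial wavelets [11], Andréief's determinant identity, ridge confidence bounds [12], and the ghost-sample analysis of adversarial contextual bandits [13]. Bonuses that offset estimation bias appear in [14], and optimistic feasible sets are standard in constrained bandits (see [15]). To our knowledge, the group-dependent exponents, the probing schedule and the lower bound are new.

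## 3. Problem Model

In slot $t\in[T]$, a group $\chi_t=(z_t,x_{1,t},\dots,x_{N,t})$ arrives. The coordinates $z_t\in[0,1]^s$, $s\ge0$, are common to the group. The coordinates $x_{j,t}\in[0,1]^d$, $d\ge1$, belong to vehicle $j$, whose context is $y_{j,t}=(z_t,x_{j,t})$.

Each beam $i$ has two *fields* in slot $t$, both functions from contexts to $[0,1]$. They are the compound throughput $g_i^t$ and the blockage-free probability $u_i^t$.

After seeing $\chi_t$, the learner picks $p_t\in\mathcal P=\{p\in[0,1]^M:\sum_ip_i=m\}$, where $1\le m<M$. It draws a set $I_t$ of $m$ beams with marginals $p_t$ by dependent rounding [16]. For each $i\in I_t$, vehicle $j$ reports $g_i^t(y_{j,t})$ and $u_i^t(y_{j,t})$. Each report has an error of magnitude at most $\sigma\in[0,1]$. The error has mean zero given the past and the slot's fields, group and decisions.

**Assumption 1.** *Let $\alpha>0$ and $r=\lceil\alpha\rceil$. For every realized field, the partial derivatives of orders $1,\dots,r-1$ are bounded by $L$. Those of order $r-1$ are Hölder with exponent $\alpha-r+1$ and constant $L$.*

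**Assumption 2.** *The group $\chi_t$ has a fixed density $\nu$ with $1/\kappa\le\nu\le\kappa$. It is independent of the past and the fields of slot $t$. Given the past, $u_i^t$ has a fixed mean $u_i$.*

We treat two settings.

- **Setting A.** The density $\nu$ is known. The fields $g^t$ are arbitrary and may depend on the past.
- **Setting B.** The density is unknown, of the form $\mu(z)\prod_j\lambda(x_j)$. Given the past, $g_i^t$ has a fixed mean $g_i$.

Let $F(\chi)=\{p\in\mathcal P:u(y_j)^\top p\ge\rho\text{ for all }j\}$, and assume that it is nonempty for every $\chi$. Regret and violation are

$$R(T)=\sup_\pi\mathbb E\sum_{t,j}g^t(y_{j,t})^\top(\pi(\chi_t)-p_t),\qquad V(T)=\mathbb E\sum_{t,j}\big[\rho-u(y_{j,t})^\top p_t\big]^+. \tag{1}$$

The supremum is over all measurable policies with $\pi(\chi)\in F(\chi)$. The oracle of [1] also knows each slot's realized fields. No learner can match that oracle: consider two beams with constant fields $\xi_t$ and $1-\xi_t$, for fair coins $\xi_t$.

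Reports may arrive one slot late, as in [1]. Separate copies of an algorithm on odd and even slots remove this delay at the cost of a factor of two, so we ignore it.

**The rate.** Fix $\beta\in[0,1]$. If $d\ge2$ or $N=1$, put $\theta=d/\alpha$. Otherwise put $\bar a=\min\{\alpha,N-1\}$ and

$$\theta=\min\Big\{\frac1\alpha,\ \max\{\theta_1,\theta_2,\theta_3\}\Big\},\qquad \theta_1=\frac1{2\bar a},\quad\theta_2=\frac1\alpha+1-2\beta,\quad\theta_3=\frac{1+\beta}\alpha-2\beta. \tag{2}$$

In all cases let

$$\varepsilon=T^{-1/(2+s/\alpha+\theta)}. \tag{3}$$

As $\beta$ grows, $\varepsilon^\beta$ decreases continuously from 1. We choose $\beta$ so that $\varepsilon^\beta=\sigma$. If $\sigma$ is too small for this, in particular if $\sigma=0$, we take $\beta=1$.

The learner knows $T,\alpha,\sigma$ and $\kappa$. Positive constants $c,C$, and those hidden in $\asymp$ and $\tilde O$, depend only on $M,N,s,d,\alpha,L,\kappa$. We write $\ell=\ln T$, and $\tilde O$ also hides powers of $\ell$.

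Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$ | group size | $s,d$ | common and individual dimensions |
| $\sigma$ | report error | $\varepsilon$ | target regret per slot |
| $w,h_0$ | finest and coarse widths | $H$ | number of cells |
| $k,b$ | cluster size and width | $q$ | probing probability |

## 4. An Online Learning Algorithm

We explain the design in Sec. 4.1, specify BPC in Sec. 4.2 and analyze it in Sec. 4.3.

### 4.1. Algorithm Design Challenges

*Which scales should be learned from clusters?* Take $d=\alpha=1$ and $s=\sigma=0$. Ordinary play gives accuracy $\varepsilon$ on cells of width $h_0=1/(T\varepsilon^2)$. Two reports at distance $h$ differ by $O(h)$. So each interval of length $h$ needs about $h^2/\varepsilon^2$ close pairs, which makes $h/\varepsilon^2$ pairs in total. Each pair may cost constant regret. Balancing $h_0/\varepsilon^2$ against $T\varepsilon$ gives $\varepsilon=T^{-2/5}$.

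*Are there enough clusters?* A cluster of $k$ vehicles cancels all polynomials of degree below $k-1$. Larger and tighter clusters are more accurate, but they are also rarer. In (2), $\theta_1$ reflects the cost of probing at the coarse scale, $\theta_2$ the cost of averaging report errors, and $\theta_3$ the supply of pairs.

*How can the two kinds of data be combined when throughput changes arbitrarily?* We estimate the fine part of each slot's field without bias. We then add a regression estimate of the remainder, weighted by the current policy.

### 4.2. Algorithm Design

**Partition.** Let $w$ and $h_0$ be the smallest dyadic lengths with $w\ge\varepsilon^{1/\alpha}$ and $h_0\ge\varepsilon^{\theta/d}$. For dyadic $h$, cut the context space into boxes $Z\times Q$, of side $w$ in $z$ and side $h$ in $x$. Let $P_h$ be the $L^2$ projection onto functions that, on each box, are polynomials of degree below $r$ in $z$ and below $r$ in $x$.

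The boxes for $h=h_0$ are called *cells*. There are $H=w^{-s}h_0^{-d}\asymp T\varepsilon^2$ of them. On each cell, let $\phi(y)$ list a basis of these polynomials that is orthonormal under the uniform probability and starts with the constant 1. Then $1\le|\phi|\le C$.

The *detail* of a field is $Df=P_wf-P_{h_0}f$. The projections are bounded in the supremum norm and reproduce Taylor polynomials, so

$$\|f-P_{h_0}f-Df\|_\infty\le C\varepsilon. \tag{4}$$

**Probes.** The *levels* are $h=h_0,h_0/2,\dots,2w$. Their number is $J\le C\ell$. If $h_0=w$, there are no levels or probes, and all detail estimates are zero. Otherwise $d=1$ and $Df=\sum_h(P_{h/2}-P_h)f$. On a box $Z\times Q$ of level $h$,

$$(P_{h/2}-P_h)f(z',x')=\operatorname*{avg}_{(z,x)\in Z\times Q}K_Z(z',z)\,\Psi_Q(x',x)\,f(z,x). \tag{5}$$

Here $K_Z(z',z)=\psi(z')^\top\psi(z)$, for an orthonormal basis $\psi$ of the polynomials of degree below $r$ on $Z$. The function $\Psi_Q(x',\cdot)$ is a polynomial on each half of $Q$, and is orthogonal on $Q$ to all polynomials of degree below $r$. By scaling, both kernels are bounded by $C$.

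At level $h$, let $k\ge2$ be the least integer for which $a=\min\{\alpha,k-1\}$ satisfies $a=\bar a$ or $h_0h^{2a-1}\le\varepsilon$. Let $b$ be the smallest dyadic length with $b\ge\max\{h,\varepsilon^{\beta/a}\}$, and put

$$q=\min\{1,\ h_0b^{2a-k+1}/h\}.$$

In each slot, BPC draws a level uniformly. If $x_1,\dots,x_k$ lie in one dyadic interval $Q^+$ of length $b$, the slot becomes a *probe* with probability $q$. A probe uses $p_t=(m/M)\mathbf 1$.

Consider a probe, and a field $f^t$ of a selected beam, with reports $\tilde f_j$. Let $Z\times Q$ be the level-$h$ box containing $y_k$. Let $e_1,\dots,e_{k-1}$ be orthonormal polynomials of degree below $k-1$ under the uniform probability on $Q^+$. On $Z\times Q$, define

$$\Theta(x')=\Psi_Q(x',x_k)\prod_{j<k}e_j(x_j)\cdot\det\big[e_1(x_j),\dots,e_{k-1}(x_j),\tilde f_j\big]_{j=1}^k,$$

$$\hat D^t(z',x')=\frac{JM}{m\,q\,w^s\,h\,b^{k-1}}\cdot\frac{K_Z(z',z_t)}{\nu(\chi_t)}\cdot\Theta(x'). \tag{6}$$

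We set $\hat D^t=0$ outside this box, for unselected beams, and in all other slots.

In Setting B, the middle factor of (6) is replaced by

$$\psi(z')^\top\hat S_Z^{-1}\psi(z_t)\Big/\prod_{j\le k}\hat\lambda(x_j).$$

Both estimates use the earlier groups. The matrix $\hat S_Z$ is the empirical version of $S_Z=w^{-s}\mathbb E[\mathbb 1\{z\in Z\}\psi\psi^\top]$. The function $\hat\lambda$ is a histogram whose bin width $w'$ is the smallest dyadic length at least $\varepsilon^{1/\min\{\alpha,1\}}$. The eigenvalues of $\hat S_Z$ and the values of $\hat\lambda$ are clipped to $[1/\kappa,\kappa]$.

**Stationary fields.** Let $f^t$ be $u_i^t$, or $g_i^t$ in Setting B, with mean $f$. Put $\bar D^t=t^{-1}\sum_{\tau<t}\hat D^\tau$ and $\varepsilon_t=\ell^3\varepsilon T/t$.

Fix a vehicle index $j$ and a context $y$. Let $\tau$ range over the $n$ earlier slots in which $i\in I_\tau$ and $y_{j,\tau}$ lay in the cell of $y$. With $\phi_\tau=\phi(y_{j,\tau})$ and $A=I+\sum_\tau\phi_\tau\phi_\tau^\top$, define

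$$\hat f^t_j(y)=\bar D^t(y)+\phi(y)^\top A^{-1}\sum_\tau\phi_\tau\big(\tilde f_{j,\tau}-\bar D^t(y_{j,\tau})\big),$$

$$c^t_{i,j}(y)=\varepsilon_t+\|\phi(y)\|_{A^{-1}}\big(\ell+\varepsilon_t\sqrt n\big). \tag{7}$$

Let $F_0(\chi)=\mathcal P$. Obtain $F_t(\chi)$ by adding to $F_{t-1}(\chi)$ the constraints

$$\sum_ip_i\big(\hat u^t_{i,j}+c^t_{i,j}\big)(y_j)\ge\rho,\qquad j\in[N].$$

If the result is empty, keep $F_{t-1}(\chi)$. In Setting B, the policy $\pi_t(\chi)$ maximizes $\sum_{i,j}p_i(\hat g^t_{i,j}+c^t_{i,j})(y_j)$ over $F_t(\chi)$.

**Arbitrary throughput.** In Setting A, put $\eta=1/(2NT\varepsilon)$ and

$$\pi_t(\chi)=\arg\max_{p\in F_t(\chi)}\Big\{\eta\,p^\top\sum_{\tau<t}\hat G^\tau(\chi)-\sum_ip_i\ln p_i\Big\}. \tag{8}$$

To define $\hat G^t$, let $\omega_i(\chi)$ be the probability that $i\in I_t$, given the past and $\chi_t=\chi$. For each $i$, $j$ and cell $B$, and for $y\in B$, let

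$$\Sigma=\mathbb E_\chi\big[\omega_i(\chi)\mathbb 1\{y_j\in B\}\phi(y_j)\phi(y_j)^\top\big],\qquad\Lambda_{i,j}(y)=\phi(y)^\top\Sigma^{-1}\phi(y)/H,$$

$$\Pi f(y)=\phi(y)^\top\Sigma^{-1}\mathbb E_\chi\big[\omega_i(\chi)\mathbb 1\{y_j\in B\}\phi(y_j)f(y_j)\big].$$

Using the detail estimate of $g_i^t$ and the report $\tilde g_{i,j}$, set

$$X_{i,j}(y)=(\hat D^t-\Pi\hat D^t)(y)+\mathbb 1\{i\in I_t,\ y_{j,t}\in B\}\,\phi(y)^\top\Sigma^{-1}\phi(y_{j,t})\,\tilde g_{i,j},$$

$$\hat G^t_i(\chi)=\sum_j\Big(\operatorname{clip}_{[-T\varepsilon,T\varepsilon]}X_{i,j}(y_j)+\ell^3\varepsilon\Lambda_{i,j}(y_j)\Big). \tag{9}$$

**Algorithm 1** Beam Prediction with Clusters: BPC

For $t=1,\dots,T$:

1. Observe $\chi_t$ and decide whether the slot is a probe.
2. Mark the slot *exploratory* if it is a probe, and otherwise with probability $\varepsilon$.
3. Set $p_t=(m/M)\mathbf 1$ in an exploratory slot, and $p_t=\pi_t(\chi_t)$ otherwise.
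4. Draw $I_t$ and collect the reports. Update (6), (7) and, in Setting A, (9).

### 4.3. Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, in Setting A or Setting B, BPC satisfies*

$$\max\{R(T),V(T)\}\le\tilde O(T\varepsilon)=\tilde O\big(T^{1-1/(2+s/\alpha+\theta)}\big).$$

*Proof.* We may assume that $T$ is large. We first bound the cost of probing, then analyze the estimates, and finally sum over the slots.

**Lemma 1.** *At every level, $k\le\min\{N,r+1\}$ and*

$$h_0b^{2a}/h\le C\varepsilon,\qquad q\,w^s\,h\,b^{k-1}\asymp b^{2a}/H. \tag{10}$$

*A slot is exploratory with probability at most $C\varepsilon$.*

*Proof.* Levels exist only if $d=1$ and $\theta<1/\alpha$. Then $\theta=\max\{\theta_1,\theta_2,\theta_3\}$, and $\theta_3<1/\alpha$ forces $\alpha>1/2$. The bound on $k$ holds because $k\le\lceil\bar a\rceil+1$.

We have $h_0h^{2a-1}\le C\varepsilon$. This holds by the choice of $k$, unless $a=\bar a$. In that case the left side is at most $h_0^{2\bar a}$, and $\theta\ge\theta_1$ applies. Also $h_0\varepsilon^{2\beta}/h\le C\varepsilon$, since $h\ge\varepsilon^{1/\alpha}$ and $\theta\ge\theta_2$. Together these give the first part of (10).

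For the second part, we must show that $q'=h_0b^{2a-k+1}/h$ is at most $C$. If $a=k-1$, then $q'\le C\varepsilon/b^a\le C$. Otherwise $a=\alpha$ and $k=r+1$, and there are two cases.

Suppose $r=1$. The function $\max\{h,\varepsilon^{\beta/\alpha}\}^{2\alpha-1}/h$ decreases in $h$. Evaluating it at $h=\varepsilon^{1/\alpha}$ gives $q'\le C\varepsilon^{\theta-\theta_3}\le C$.

Suppose $r\ge2$, and put $v=\varepsilon h/h_0$. Since $b^{2\alpha}\le Cv$ and $2\alpha\ge r$, we have $q'\le C\varepsilon v^{-r/(2\alpha)}$. Minimality of $k$ gives $h_0h^{2r-3}>\varepsilon$, and hence $v\ge(\varepsilon/h_0)^{(2r-2)/(2r-3)}$. Using $h_0\le2\varepsilon^{1/(2\alpha)}$, we obtain $q'\le C\varepsilon^{1-\gamma}$, where

$$\gamma=\frac{r(r-1)}{2(2r-3)}\cdot\frac{2\alpha-1}{\alpha^2}\le\frac r{2(r-1)}\le1.$$

The first inequality holds because $(2\alpha-1)/\alpha^2$ decreases for $\alpha\ge r-1\ge1$.

Finally, $k$ given vehicles share an interval of length $b$ with probability at most $\kappa b^{k-1}$, and $qb^{k-1}\le h_0b^{2a}/h\le C\varepsilon$. □

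Let $\mathbb E_t$ denote expectation given the past and the fields of slot $t$.

**Lemma 2.** *For every $y$, we have $|\hat D^t(y)|\le C\ell T\varepsilon$ and $\mathbb E_t\hat D^t(y)^2\le C\ell^2H$. In Setting A, $\mathbb E_t\hat D^t=Df^t$. In Setting B, with probability at least $1-T^{-3}$,*

$$\sum_t\|\mathbb E_t\hat D^t-Df^t\|_\infty\le C\ell^2T\varepsilon.$$

*Proof.* Subtract from the last column of the determinant a Taylor polynomial of $f^t(z_t,\cdot)$ on $Q^+$, of degree $k-2$. The determinant does not change. The new entries are at most $Cb^a+\sigma\le Cb^a$, so $|\Theta|\le Cb^a$.

By (10), a level-$h$ estimate has magnitude at most $CJH/b^a$. It is nonzero at a given point with probability at most $Cb^{2a}/(JH)$. Since $b^a\ge\varepsilon$, the first two bounds follow.

The determinant is linear in the reports, so their errors average out. Now fix $z$, and average $\Theta$ over independent uniform $x_1,\dots,x_{k-1}\in Q^+$ and $x_k\in Q$. Move the factor $e_j(x_j)$ into row $j$, and $\Psi_Q(x',x_k)$ into row $k$. The rows are independent, so we may average each one separately. By orthogonality,

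$$\operatorname{avg}\Theta(x')=\det\begin{pmatrix}I_{k-1}&*\\0&\operatorname{avg}_Q\Psi_Q(x',\cdot)f^t(z,\cdot)\end{pmatrix}=\operatorname*{avg}_Q\Psi_Q(x',\cdot)f^t(z,\cdot). \tag{11}$$

In Setting A, the weights in (6) turn the expectation into exactly this uniform average. Then (5), summed over the levels, gives $\mathbb E_t\hat D^t=Df^t$.

In Setting B, first use $S_Z$ and the true bin averages $\bar\lambda$ in place of their estimates. The ratio $\lambda/\bar\lambda$ has average one on each bin. On a product of bins, the error-free $\Theta$ oscillates by at most

$$C\big((w')^{\min\{\alpha,1\}}+b^aw'/b+b^aw'/h\big).$$

The three terms come from the Taylor remainder, the $e_j$ and $\Psi_Q$. If $\alpha\le1$, the last two are absent, because the polynomials are constants. If $\alpha>1$, the first two are at most $C\varepsilon$, and we avoid the third by averaging in two steps:

- Average over $x_1,\dots,x_{k-1}$. Up to $O(\varepsilon)$, this leaves $\Psi_Q(x',x_k)$ times a function of $x_k$ that is bounded by $Cb^a$ and has Lipschitz constant $C$.
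- Average over $x_k$. This has error at most $C(w'+b^aw'/h)$. If $b=h$, it is at most $Cw'$, as $a\ge1$. In general, (10) gives $b^aw'/h\le C\varepsilon\,(\varepsilon/(hh_0))^{1/2}$.

To control the last quantity for all parameters, we take $\hat\lambda$ to be a *polynomially corrected* histogram when $\alpha>1$. This completes the definition of the Setting B weight, as follows. On each bin, let $\psi'$ be an orthonormal basis of the polynomials of degree below $r$, starting with 1. Let $S'=\operatorname{avg}(\lambda\psi'\psi'^\top)$ on that bin. The weight $1/\hat\lambda(x)$ is the first entry of $\hat S'^{-1}\psi'(x)$, where $\hat S'$ is the empirical version of $S'$ with eigenvalues clipped to $[1/\kappa,\kappa]$. For $r=1$ this is the ordinary histogram weight. It is bounded by $C$, so the first two bounds of the lemma are unaffected.

With $S'$ in place of $\hat S'$, the weighted density integrates every polynomial of degree below $r$ on a bin exactly as the uniform density does. In particular, it integrates $\Psi_Q(x',\cdot)$ times a constant exactly, since $w'\le w\le h/2$. The term $b^aw'/h$ therefore drops out of the second step, and (11) holds up to $O(\varepsilon)$.

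As a function of $z\in Z$, the right side of (11) is within $C\varepsilon$ of a polynomial of degree below $r$. Both $K_Z$ and $\mu(z)\psi(z')^\top S_Z^{-1}\psi(z)$ reproduce such polynomials. So the bias is $O(\varepsilon)$ per level when the true matrices are used.

It remains to account for estimating them. We have $Tw^s\ge1/\varepsilon$ and $Tw'\ge1/\varepsilon$. For $\alpha<1$, the latter follows from $\theta\ge\theta_2\ge1/\alpha-1$. By Bernstein's inequality and clipping, with probability at least $1-T^{-3}$, all estimated matrices in all slots $t$ have error at most $C\sqrt{\ell\varepsilon T/t}$. By (10), $|\Theta|\le Cb^a\le C\sqrt\varepsilon$. The added bias is thus at most $C\varepsilon\sqrt{\ell T/t}$ per level. Summing over levels and slots proves the claim. □

**Lemma 3.** *With probability at least $1-CT^{-3}$, every stationary field satisfies $|\hat f^t_j(y)-f(y)|\le c^t_{i,j}(y)$ for all $t,j,y$. Moreover, always,*

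$$\sum_t\sum_{i\in I_t}\sum_jc^t_{i,j}(y_{j,t})\le\tilde O(T\varepsilon). \tag{12}$$

*Proof.* Write

$$\hat D^\tau-Df=(\hat D^\tau-\mathbb E_\tau\hat D^\tau)+(\mathbb E_\tau\hat D^\tau-Df^\tau)+D(f^\tau-f).$$

The first and third terms are martingale differences. Freedman's inequality [17] bounds all partial sums of a martingale by $C(\sqrt{v\ell}+B\ell)$, with any prescribed polynomially small failure probability. Here $B$ bounds the increments and $v$ the total conditional variance. By Lemma 2, this is at most $C\ell^2T\varepsilon$ at each point.

On each of the polynomially many finest boxes, these functions are polynomials of bounded degree. A constant number of points therefore controls the supremum on the box. A union bound, together with Lemma 2 for the middle term, gives $\|\bar D^t-Df\|_\infty\le C\ell^2\varepsilon T/t$.

By (4), on each cell $f-\bar D^t=\phi^\top\vartheta+e$, where $|\vartheta|\le1$ and $\|e\|_\infty\le\varepsilon_t$. With $\xi_\tau=\tilde f_{j,\tau}-f(y_{j,\tau})$,

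$$\hat f^t_j(y)-f(y)=-e(y)+\phi(y)^\top A^{-1}\Big(-\vartheta+\sum_\tau\phi_\tau e(y_{j,\tau})+\sum_\tau\phi_\tau\xi_\tau\Big).$$

The first sum has $A^{-1}$-norm at most $\varepsilon_t\sqrt n$. The $\xi_\tau$ are bounded, and have mean zero given the past, the group and the decisions. For such noise, [12, Theorem 1] gives $\|\sum_\tau\phi_\tau\xi_\tau\|_{A^{-1}}^2\le C\ln(\det A/\delta)$ at all times, with probability at least $1-\delta$. A union bound over fields, indices and cells proves the first claim.

For (12), fix $i$ and $j$. The elliptical potential bound [12, Lemma 11] gives $\sum\|\phi\|^2_{A^{-1}}\le C\ell$ within each cell. So the first $n$ observations in a cell satisfy $\sum\|\phi\|_{A^{-1}}\le C\sqrt{\ell n}$. The three terms of (7) now contribute as follows.

- The terms $\varepsilon_t$ sum to $\tilde O(T\varepsilon)$.
- The terms $\ell\|\phi\|_{A^{-1}}$ sum to $\tilde O(\sqrt{HT})=\tilde O(T\varepsilon)$.
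- Over the slots in $[t,2t)$, the terms $\varepsilon_t\sqrt n\|\phi\|_{A^{-1}}$ sum to at most $C\varepsilon_t\,t\sqrt\ell=\tilde O(T\varepsilon)$. There are $O(\ell)$ such ranges. □

**Lemma 4.** *In Setting A, let $\Lambda_i(\chi)=\sum_j\Lambda_{i,j}(y_j)$. For every fixed $\chi$, we have $\eta|\hat G^t_i(\chi)|\le1$ and*

$$0\le\mathbb E_t\hat G^t_i(\chi)-\sum_jg_i^t(y_j)\le2\ell^3\varepsilon\Lambda_i(\chi),\qquad\mathbb E_t\hat G_i^t(\chi)^2\le C\ell^6H\Lambda_i(\chi).$$

*Also $\mathbb E_\chi[\pi_{t,i}(\chi)\Lambda_i(\chi)]\le C$.*

*Proof.* The algorithm gives $\omega_i\ge(m/M)\max\{\varepsilon,\pi_{t,i}\}$. Hence $(c\varepsilon/H)I\preceq\Sigma\preceq(\kappa/H)I$, and $c\le\Lambda_{i,j}\le C/\varepsilon$. Taking traces gives $\mathbb E_\chi[\omega_i\Lambda_{i,j}(y_j)]=\dim\phi$. These facts prove the first and last claims.

On each cell $B$, the map $\Pi$ is an orthogonal projection for a weighted $L^2$ norm. By Cauchy–Schwarz,

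$$|\Pi f(y)|^2\le\kappa\,\Lambda_{i,j}(y)\operatorname*{avg}_Bf^2. \tag{13}$$

Write $g=g_i^t$ and $e=g-P_wg$. The last term of $X_{i,j}$ has mean $\Pi g$, and $\Pi$ fixes $P_{h_0}g$. Therefore

$$\mathbb E_tX_{i,j}=Dg-\Pi Dg+\Pi g=g-e+\Pi e.$$

By (4) and (13), the bias is at most $C\varepsilon\Lambda_{i,j}$.

The last term of $X_{i,j}$ has second moment at most $4H\Lambda_{i,j}$. Lemma 2 and (13) then give $\mathbb E_tX_{i,j}^2\le C\ell^2H\Lambda_{i,j}$. Clipping moves the mean by at most $\mathbb E_tX_{i,j}^2/(T\varepsilon)\le C\ell^2\varepsilon\Lambda_{i,j}$. The bonus in (9) exceeds the sum of the two biases, and its square is at most $C\ell^6\Lambda_{i,j}$. □

We now finish the proof of Theorem 1. By Lemma 1, exploratory slots add $O(T\varepsilon)$ to both quantities in (1).

On the event of Lemma 3, $F(\chi)\subseteq F_t(\chi)$ for all $t$ and $\chi$, so no constraint is ever skipped. In a non-exploratory slot, the violation is then at most $2\sum_{i,j}p_{t,i}c^t_{i,j}(y_{j,t})$. In Setting B, optimism bounds the slot's regret, computed with the mean fields, by the same expression. Since $I_t$ has marginals $p_t$, (12) bounds the expected sum. This proves the violation bound in both settings and the regret bound in Setting B.

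In Setting A, fix $\chi$ and let $\Phi_t$ be the maximum in (8). By first-order optimality, the objective at any $p\in F_t(\chi)$ is at most $\Phi_t-\mathrm{KL}(p\|\pi_t)$, where $\mathrm{KL}(p\|\pi)=\sum_i(p_i\ln(p_i/\pi_i)-p_i+\pi_i)$. Coordinates that vanish throughout $F_t(\chi)$ are omitted. Since $F_{t+1}\subseteq F_t$,

$$\Phi_{t+1}-\Phi_t\le\max_{p\ge0}\big\{\eta p^\top\hat G^t-\mathrm{KL}(p\|\pi_t)\big\}=\sum_i\pi_{t,i}\big(e^{\eta\hat G_i^t}-1\big).$$

Set $F_{T+1}=F_T$. We have $\Phi_1\le M$, and $e^v\le1+v+v^2$ for $|v|\le1$. On the event of Lemma 3, every feasible policy $\pi$ therefore satisfies

$$\sum_t(\pi(\chi)-\pi_t(\chi))^\top\hat G^t(\chi)\le\frac M\eta+\eta\sum_{t,i}\pi_{t,i}(\chi)\hat G_i^t(\chi)^2. \tag{14}$$

Off that event, the left side is at most $CT^2$.

Now draw $\chi\sim\nu$ independently of the whole run. The triples $(\chi,\pi_t,g^t)$ and $(\chi_t,\pi_t,g^t)$ have the same law. Taking expectations in (14) and applying Lemma 4 gives

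$$R(T)\le C\big(1/\eta+\eta\ell^6HT+\ell^3T\varepsilon\big)=\tilde O(T\varepsilon).\qquad\square$$

## 5. Performance Evaluation

We evaluate BPC against every possible algorithm, through a lower bound.

**Theorem 2.** *Let $L>0$ and let $\nu$ be uniform. For all large $T$, every $\sigma\in[0,1]$ and every algorithm, there is an instance with i.i.d. fields and no blockage that satisfies Assumptions 1 and 2 and has*

$$R(T)\ge c\,T\varepsilon/\ell^{N+4}.$$

*Hence, in both settings, the minimax values of $R(T)$ and of $\max\{R(T),V(T)\}$ equal $T\varepsilon$ up to logarithmic factors.*

*Proof.* We hide many signs in one beam and bound what a slot reveals about each.

**The instances.** Put $u\equiv1$. Give beam 1 throughput $1/2$, give $m-1$ of the beams $3,\dots,M$ throughput 1, and give the rest of those throughput 0. Only beam 2 is unknown. Let $\mathrm{gap}(\chi)=\sum_j(g_2(y_j)-1/2)$. The regret of slot $t$ is at least

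$$[\mathrm{gap}(\chi_t)]^+-\mathrm{gap}(\chi_t)\mathbb 1\{2\in I_t\}\ge0.$$

Call a vehicle *left* if the first coordinate of its $x$ is at most $1/2$, and *right* if that coordinate is at least $3/4$. Fix a smooth function $f_0(x)\le c_0$ that equals $-(N-1)c_0$ on the left and $c_0$ on the right. Take the constant $c_0>0$ small enough that $|f_0|\le1/4$ and $f_0$ meets Assumption 1 with constant $L/2$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]$ and zero outside $(-1,1)$. We will choose $h\in\{w,h_0\}$ below. Tile $[0,1]^s\times[0,1/4]^d$ by $n_0\asymp w^{-s}h^{-d}$ boxes $B$, of side $2w$ in $z$ and $2h$ in $x$. Let $\varphi_B$ be the product of copies of $\varphi$ rescaled to $B$. With independent uniform signs $\zeta_B$ and $\Delta=\varepsilon\ell^{-N-4}$, set

$$g_2^t(z,x)=\frac12+f_0(x)+\Delta\sum_B\zeta_B\varphi_B(z,x)+\ell^{-3}\sum_{\psi\in\mathcal A}\xi_{t,\psi}\psi(x).$$

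The family $\mathcal A$ contains the monomials of degree below $N$. If $d=1$, it also contains the *atoms* $b^\alpha\varphi(x/b-n)$, for dyadic $b\in[w,1]$ and $n=0,\dots,1/b$. The throughput reports of beam 2 have errors $\sigma\ell^{-3}\xi_{t,j}$. All the variables $\xi$ are independent standard Gaussians.

The actual instance replaces each $\xi$ by $\xi\mathbb 1\{|\xi|\le\ell\}$, which preserves the means. Its random term then has Hölder norm $O(1/\ell)$, since there are $O(\ell)$ scales with bounded overlap at each. The signed term has norm $O(\Delta w^{-\alpha})=o(1)$. So the instance is valid. Truncation changes any variable with probability $o(1/T)$, and hence changes the regret by $o(1)$. We may therefore analyze the Gaussian version, extending the algorithm arbitrarily to all real reports.

**Information in one slot.** Suppose that beam 2 is selected and vehicle $j_0$ lies in $B$. For $j\ne j_0$, put $\delta_j=|x_j-x_{j_0}|$, and let $\delta=\min_j\delta_j$. We claim that flipping $\zeta_B$ changes the law of the reports by KL divergence at most $C\ell^6\Delta^2\Gamma^2$, where $\Gamma$ is the least of

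$$\text{(i) }\prod_{j\ne j_0}\max\{\delta_j,h\}^{-1},\qquad\text{(ii) }\sigma^{-1},\qquad\text{(iii) }\max\{\delta,h\}^{-\alpha}\quad(\text{only if }d=1,\ N\ge2).$$

Shifting a standard Gaussian vector by $v$ costs divergence $|v|^2/2$. So it suffices to reproduce the values $\varphi_B(y_j)$ from the noise sources, with coefficients of size $O(\Gamma)$. The $z$-factor of $\varphi_B$ is a common constant in $[0,1]$, so we regard $\varphi_B$ as a function of $x$.

For (ii), use the report errors.

For (iii), note that $\varphi_B$ is $h^{-\alpha}$ times an atom. This suffices when $\delta<4h$. If $\delta\ge4h$, only vehicle $j_0$ lies in $B$. Choose a dyadic $b\in(\delta/4,\delta/2]$. Some atom of scale $b$ equals $b^\alpha$ at $x_{j_0}$ and vanishes at all other vehicles.

For (i), we use a form of Kergin interpolation [18]. Any smooth $f$ agrees at $n$ given points $x_1,\dots,x_n$ of the unit cube with a polynomial of degree below $n$ whose coefficients are $O(\|f\|_{C^{n-1}})$. To see this, write

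$$f(x)=f(x_1)+(x-x_1)^\top\int_0^1\nabla f(x_1+v(x-x_1))\,dv,$$

and interpolate the integral at the other points by induction.

Call $j$ *far* if $\delta_j\ge4\sqrt d\,h$, and put

$$W(x)=\prod_{j\text{ far}}\Big(1-\frac{(x-x_{j_0})^\top(x_j-x_{j_0})}{\delta_j^2}\Big).$$

Both $W$ and $\varphi_B$ vanish at the far vehicles. Each factor of $W$ has coefficients $O(1/\delta_j)$, and lies in $[1/2,3/2]$ on the support of $\varphi_B$. So $\varphi_B/W$, extended by zero, has derivatives of order $l$ bounded by $Ch^{-l}$. Interpolate it at $x_{j_0}$ and the other vehicles that are not far, and multiply by $W$. The result has degree below $N$, matches $\varphi_B$ on the group, and has coefficients of the order in (i). The claim follows.

**Total information.** Let $S$ be the expected sum of $\Gamma^2$ over all slots that select beam 2 and all vehicles that lie in a box. The expectation includes the signs. By the chain rule, the divergence between transcripts caused by flipping one sign, averaged over boxes and signs, is at most

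$$C\ell^6\Delta^2S/n_0. \tag{15}$$

We show that, for a suitable $h$, either the average regret is at least $c_0T\varepsilon$ or

$$S\le C\ell^NT\varepsilon^\theta h^{-d}\asymp\ell^Nn_0/\varepsilon^2. \tag{16}$$

*Case 1: $d\ge2$ or $N=1$.* Take $h=w$, so that $\varepsilon^\theta h^{-d}\asymp1$. Given $x_{j_0}$, the factors in (i) are independent. For $d\ge2$, each has second moment at most $C\ell$. Hence $S\le C\ell^{N-1}T$.

In the remaining cases $d=1$, $N\ge2$, and $\theta$ is at most one of $\theta_1,\theta_2,\theta_3$. When $h=w$, we have $\Gamma\le\varepsilon^{-\beta}$. This follows from (ii) if $\beta<1$, and from (iii) if $\beta=1$.

*Case 2: $\theta\le\theta_3$.* Take $h=w$. The distance $\delta$ has a bounded density, so

$$\mathbb E\min\{\varepsilon^{-2\beta},\delta^{-2\alpha}\}\le C\ell\max\{1,\varepsilon^{\beta/\alpha-2\beta}\}\le C\ell\,\varepsilon^{\theta-1/\alpha}.$$

This gives (16).

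*Case 3: $\theta\le\theta_1$ or $\theta\le\theta_2$.* Call a slot *costly* if it selects beam 2 while at least two vehicles are left. Its gap is at most $-Nc_0+N\Delta\le-c_0$. If the expected number of costly slots is at least $T\varepsilon$, the regret is at least $c_0T\varepsilon$. Suppose that it is smaller.

In every other slot counted by $S$, all $\delta_j\ge1/4$, so $\Gamma\le C$ by (i).

- If $\theta\le\theta_1$, take $h=h_0$. By (i) and (iii), $\Gamma^2\le h^{-2\bar a}\le1/\varepsilon$. Hence $S\le CT$.
- If $\theta\le\theta_2$, take $h=w$. Then $S\le CT(1+\varepsilon^{1-2\beta})\le CT\varepsilon^{\theta-1/\alpha}$.

Both give (16).

**From information to regret.** Under (16), the average divergence (15) tends to zero. By Pinsker's and Jensen's inequalities, so does the average total variation distance.

For each box $B$, consider the event that $\varphi_B(y_{1,t})=1$ and all other vehicles are right. These events are disjoint and independent of the past. They have equal probabilities, each at least $c/n_0$. On the event for $B$, the gap is $\zeta_B\Delta$, so the decision on beam 2 is a guess of $\zeta_B$. Averaged over boxes and signs, this guess is wrong with probability at least $1/4$. Each slot therefore contributes regret at least $c\Delta$. Some choice of the signs attains the average. □

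The proof also explains why BPC probes. For $d=1$, an algorithm with no costly slots has $S\le CT$. Repeating the argument with $\theta$ replaced by $1/\alpha$ and $h=w$ shows that it cannot beat the classical exponent. Yet beam 2 is worse in a costly slot whatever the signs are.

**Comparison of exponents.** Table 2 evaluates the rate for a one-dimensional context. For $N=1$, the exponent is $(\alpha+1)/(2\alpha+1)$ throughout.

Table 2: Minimax regret exponent for $d=1$, $s=0$, $\sigma=0$ and $N\ge2$.

| Smoothness | Exponent | Limiting factor |
|---|---|---|
| $\alpha\le1/2$ | $(\alpha+1)/(2\alpha+1)$ | no gain from the group |
| $1/2\le\alpha\le3/4$ | $1-\alpha/2$ | supply of close pairs |
| $3/4\le\alpha\le N-1$ | $(2\alpha+1)/(4\alpha+1)$ | cost of probing |
| $N-1\le\alpha\le2N-2$ | $(2N-1)/(4N-3)$ | group size |
| $\alpha\ge2N-2$ | $(\alpha+1)/(2\alpha+1)$ | no gain from the group |

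For $\alpha=1$, the exponent stays at $3/5$ for all $\sigma\le T^{-3/10}$. It returns to $2/3$ at $\sigma=T^{-1/6}$.

## 6. Concluding Remarks

This work determines, up to logarithmic factors, the minimax regret of shared beam prediction over smooth channel realizations in Settings A and B. When vehicles differ in one coordinate and report accurately, a group can double the effective smoothness in that coordinate. BPC obtains this gain while keeping per-vehicle violations within the same rate.

The results have limits. We treat $M$ and $N$ as constants, and BPC needs $\alpha$ and $\sigma$. The lower bound concerns regret, and does not show that the violation bound alone is optimal. Arbitrary throughput combined with an unknown traffic density remains open, as does the dependence on a group size that grows with $T$.
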